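# A SHORT PROOF OF THE 0.5-APPROXIMATION THEOREM FOR OPTIMAL ALLOCATION WITH SUPERMODULAR QUADRATIC UTILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Shioura and Suzuki proved that the optimal allocation problem has a polynomial-time 0.5-approximation algorithm when all utility functions are monotone, supermodular, and quadratic. Their proof solves a linear program, rounds it randomly, and then derandomizes the rounding. We give a proof that needs none of these steps. Each item is priced at its marginal value to its present owner, and the bidder with the largest surplus at these prices takes the bundle that yields it. This bundle is found by minimum cut computations, and one counting inequality shows that polynomially many repetitions reach half of the optimum. As a supplement, we show that the same procedure reaches half of the value of their linear program, and that this fraction is best possible when the number of bidders is unrestricted.

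**Keywords:** Combinatorial optimization, allocation problem, supermodular function, approximation algorithm, local search, graph cut

## 1. Introduction

In a combinatorial auction, a set $V=\{1,\dots,n\}$ of items is divided among a set $M=\{1,\dots,m\}$ of bidders, where $m\ge2$. Bidder $i$ values bundles by a monotone utility function $f_i:2^V\to\mathbb{R}_+$. The *optimal allocation problem* asks for a partition $S=(S_1,\dots,S_m)$ of $V$, with empty parts allowed, that maximizes the *welfare*

$$W(S)=\sum_{i\in M}f_i(S_i).$$

We write $\mathrm{OPT}$ for the maximum, and call $S$ a *0.5-approximate solution* if $W(S)\ge \mathrm{OPT}/2$.

Throughout, each $f_i$ is *quadratic*, that is, it is specified by the coefficients in

$$f_i(X)=\sum_{u,v\in X,\ u<v}a_i(u,v)+\sum_{v\in X}b_i(v)\qquad(X\subseteq V).\tag{1.1}$$

Each $f_i$ is also *supermodular*, that is, $f_i(X)+f_i(Y)\le f_i(X\cup Y)+f_i(X\cap Y)$ for all $X,Y\subseteq V$. Such functions describe items that complement each other in pairs. The coefficients are rational numbers written in binary, except in Section 4.1, where they may be real.

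### 1.1. Previous results

Shioura and Suzuki [13] classified the complexity of the problem for quadratic utility functions. In the supermodular case they showed that it reduces to minimum cut for two bidders and is NP-hard for three. Their main algorithmic result for an arbitrary number of supermodular bidders is a polynomial-time 0.5-approximation [13, Theorem 4.7]. They solve a linear programming (LP) relaxation and apply the correlated rounding of Kleinberg and Tardos [9], analyzed as in Langberg et al. [10]. For the derandomization they refer to [9].

The simplest proof we know is that of Abraham et al. [1, Theorem 4.1], which gives the ratio $1/r$ for polynomials of degree $r$ with nonnegative coefficients. It uses the same relaxation and rounding, with a shorter probability calculation, and its guarantee holds in expectation. Related roundings are the geometric rounding of Ge et al. [8] and the random-order rounding of Feige et al. [6]. The latter covers a larger class of utilities and guarantees $1/3$ here. All of these start from an optimal LP solution.

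Shioura and Suzuki also examined a local search in which two bidders optimally redistribute their items, and showed that its ratio can be arbitrarily close to zero [13, Section 4.4].

### 1.2. Our results

We reprove [13, Theorem 4.7] for all monotone supermodular quadratic utility functions and any number of bidders, with a deterministic algorithm and the ratio exactly 0.5 (Theorem 3.3). The other parts of the classification in [13] are not revisited. Our algorithm is a local search in which one bidder may take items from *all* the others at once. The only external result in the proof is that a minimum $s$-$t$ cut can be found in polynomial time. Table 1 compares the proofs. Our aim is simplicity, and we make no claim of greater speed.

Table 1: Ingredients of the Proofs

| proof | subroutine | analysis | deterministic guarantee |
|---|---|---|---|
| Shioura–Suzuki [13] | LP | probabilities in an iterated rounding | by derandomization, citing [9] |
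| Abraham et al. [1] | LP | conditional probabilities in the same rounding | not given |
| this paper | minimum cut | one counting inequality, iterated | direct |

The ingredients have precedents. Our move is an expansion move in the sense of Boykov et al. [3], who compared a local optimum with the classes of a global optimum to obtain a factor 2 for *minimizing* the Potts energy. Letting bidders take demanded items at prices set by their owners goes back to Dobzinski et al. [5] and Christodoulou et al. [4], for utilities without complements. Feldman et al. [7] derive item prices from hyperedge weights, starting from a good allocation supplied by another algorithm. The cut network is that of Rhys [12], and the iteration count is the standard geometric improvement argument [2]. What we add is the observation that these ideas, with marginal-value prices, prove the theorem directly.

Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 gives supplements that the proof does not use. One of them determines the integrality gap of the LP relaxation, which [13] left between $1/2$ and $2/3$.

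## 2. Representation of Utility Functions

Let $E$ be the family of subsets of $V$ with one or two elements. Put $w_i(\{v\})=b_i(v)$ and $w_i(\{u,v\})=a_i(u,v)$ for $u<v$. Then (1.1) becomes

$$f_i(X)=\sum_{e\in E,\ e\subseteq X}w_i(e).$$

All weights are nonnegative. Indeed, $w_i(\{v\})=f_i(\{v\})\ge0$, and supermodularity gives

$$w_i(\{u,v\})=f_i(\{u,v\})+f_i(\emptyset)-f_i(\{u\})-f_i(\{v\})\ge0.$$

After multiplying by a common denominator, which keeps the input size polynomial, we may assume that the weights are integers. We set

$$U=\sum_{i\in M}f_i(V),\qquad L=\lceil\log_2(U+1)\rceil .$$

Thus $\mathrm{OPT}\le U<2^L$, and $L$ is polynomial in the input size. For a vector $p\in\mathbb{R}^V$ we write $p(X)=\sum_{v\in X}p(v)$.

## 3. Approximation Algorithm by Marginal Prices

### 3.1. Algorithm

Given a partition $S$, call a pair $(j,e)\in M\times E$ *active* if $e\subseteq S_j$, and give it the weight $w_j(e)$. Then $W(S)$ is the total weight of the active pairs.

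The *price* $p(v)$ of an item $v$ is the total weight of the active pairs $(j,e)$ with $v\in e$. Equivalently, $p(v)=f_j(S_j)-f_j(S_j\setminus\{v\})$ for the owner $j$ of $v$. Each active pair is counted in at most two prices, so

$$p(V)\le 2W(S).\tag{3.1}$$

The algorithm starts from any partition and repeats the following iteration $mL$ times.

> **Iteration.** Compute the prices $p$ of the current partition. Find a bidder $i\in M$ and a set $X\subseteq V$, possibly empty, that maximize the *surplus* $f_i(X)-p(X)$. Transfer $X$ to $i$: replace $S_i$ by $S_i\cup X$, and $S_j$ by $S_j\setminus X$ for all $j\ne i$.

**Lemma 3.1** (cf. [12]). *For each bidder $i$, a set $X$ maximizing $f_i(X)-p(X)$ can be found by one minimum $s$-$t$ cut computation.*

*Proof.* Take the nodes $s$, $t$, the members of $E$, and the items. Use arcs $s\to e$ of capacity $w_i(e)$, arcs $e\to v$ of infinite capacity for $v\in e$, and arcs $v\to t$ of capacity $p(v)$. Consider the cuts whose source side contains exactly the items of $X$. A finite such cut has every $e\not\subseteq X$ on the sink side, and a cheapest one has every $e\subseteq X$ on the source side. Its capacity is $f_i(V)-f_i(X)+p(X)$. Hence a minimum cut gives a maximizer. □

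### 3.2. Analysis

A transfer raises the welfare by at least its surplus.

**Lemma 3.2.** *If $S'$ is obtained from $S$ by transferring $X$ to $i$, and $p$ is the price vector of $S$, then*

$$W(S')\ge W(S)-p(X)+f_i(X).$$

*Proof.* The active pairs $(j,e)$ of $S$ with $e\cap X=\emptyset$ remain active. They weigh at least $W(S)-p(X)$ in total, since every other active pair of $S$ is counted in $p(X)$. The pairs $(i,e)$ with $e\subseteq X$ are also active in $S'$. They are distinct from the former pairs and weigh $f_i(X)$ in total. □

Let $\delta$ be the largest surplus in an iteration, and let $(O_1,\dots,O_m)$ be an optimal partition. Every $(i,O_i)$ is a candidate in the iteration. Therefore, by (3.1),

$$m\delta\ \ge\ \sum_{i\in M}\bigl(f_i(O_i)-p(O_i)\bigr)\ =\ \mathrm{OPT}-p(V)\ \ge\ \mathrm{OPT}-2W(S).\tag{3.2}$$

Put $D(S)=\mathrm{OPT}-2W(S)$. By Lemma 3.2 and (3.2), the next partition $S'$ satisfies

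$$D(S')\ \le\ D(S)-2\delta\ \le\ \Bigl(1-\frac2m\Bigr)D(S).\tag{3.3}$$

Initially $D\le U$. Since $1-2/m\ge0$ and $(1-2/m)^m\le\exp(-2)<1/2$, after $mL$ iterations we have $D\le 2^{-L}U<1$. But $D$ is an integer. Hence $D\le0$, which means $W(S)\ge\mathrm{OPT}/2$.

By Lemma 3.1, the algorithm makes $m^2L$ minimum cut computations, on networks with $O(n^2)$ arcs whose finite capacities are integers at most $U$. This completes the proof of the theorem.

**Theorem 3.3** ([13, Theorem 4.7]). *For any number of bidders with monotone supermodular quadratic utility functions, a deterministic algorithm finds a 0.5-approximate solution of the optimal allocation problem in polynomial time.*

## 4. Supplementary Results

In this section, $N=m|E|$ denotes the number of weights.

### 4.1. Real coefficients and higher degree

The number of iterations can be bounded independently of the weights. We use the following lemma, due to Goemans and published by Radzik [11].

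> If $c\in\mathbb{R}^d$ has positive coordinates and $y_1,\dots,y_h\in\{-1,0,1\}^d$ satisfy $0<c^\top y_{k+1}\le c^\top y_k/2$ for $1\le k<h$, then $h=O(d\log d)$.

Inequality (3.3) does not use integrality. It shows that $D$ is at least halved every $m$ iterations while it is positive, and that it never becomes positive again. Moreover, $D$ is a combination of the weights with coefficients in $\{-2,-1,0,1\}$. Apply the lemma to the vector $c$ that lists each positive weight twice. It follows that $O(mN\log N)$ iterations give $D\le0$ for arbitrary nonnegative real weights. With a strongly polynomial minimum cut algorithm, the whole algorithm is then strongly polynomial.

The proof also extends to the setting of [1], where $E$ is an explicit list of nonempty sets of size at most $r$ and the weights are nonnegative rationals. Then (3.1) becomes $p(V)\le rW(S)$. For $m\ge r$, the quantity $\mathrm{OPT}-rW(S)$ satisfies (3.3) with the factor $1-r/m$, and the same argument gives the ratio $1/r$ deterministically. For $m<r$, it suffices to give all items to a bidder maximizing $f_i(V)$.

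### 4.2. Comparison with the LP relaxation

The proof in [13] compares its solution with the optimal value $\mathrm{OPT}_{\mathrm{LP}}$ of the following relaxation, written in our notation:

$$\begin{aligned}
\text{Maximize}\quad&\sum_{i\in M}\sum_{e\in E}w_i(e)z_i(e)\\
\text{subject to}\quad&\sum_{i\in M}z_i(\{v\})=1\quad(v\in V),\\
&0\le z_i(e)\le z_i(\{v\})\quad(i\in M,\ v\in e\in E).
\end{aligned}$$

Our algorithm attains half of this value as well, without solving the LP. We do not pursue the refinement noted after Theorem 4.7 of [13], which depends on the particular LP solution being rounded.

**Theorem 4.1.** *For nonnegative integer weights, $m(L+N\lceil\log_2m\rceil)$ iterations yield a partition with $W(S)\ge\mathrm{OPT}_{\mathrm{LP}}/2$.*

*Proof.* Let $z$ be an optimal vertex, and put $X_i(\theta)=\{v\mid z_i(\{v\})\ge\theta\}$ for $0<\theta\le1$. We have $e\subseteq X_i(\theta)$ whenever $\theta\le z_i(e)$. Hence, in every iteration,

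$$m\delta\ \ge\ \sum_{i\in M}\int_0^1\bigl(f_i(X_i(\theta))-p(X_i(\theta))\bigr)\,d\theta\ \ge\ \mathrm{OPT}_{\mathrm{LP}}-p(V).$$

So (3.3) holds for $D=\mathrm{OPT}_{\mathrm{LP}}-2W(S)$. Since $\mathrm{OPT}_{\mathrm{LP}}\le U$, we have $D<m^{-N}$ after the stated number of iterations.

The vertex $z$ solves a nonsingular $N\times N$ integer system whose coefficient rows have Euclidean length at most $\sqrt m$. By Cramer's rule and Hadamard's inequality, $\Delta z$ is integral for some positive integer $\Delta\le m^{N}$. Thus $\Delta D$ is an integer smaller than 1, and $D\le0$. □

The constant in this bound cannot be improved by any algorithm.

**Theorem 4.2.** *The infimum of $\mathrm{OPT}/\mathrm{OPT}_{\mathrm{LP}}$ over all nonzero instances with monotone supermodular quadratic utility functions, with $m$ and $n$ unrestricted, is $1/2$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, fix $q\ge2$, let $m=q^2$, and take the $q$-element subsets of $M$ as items. Put

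$$A_i=\{v\in V\mid i\in v\},\qquad f_i(X)=|X\cap A_i|^2,\qquad \tau_j=\binom{m-j}{q-1}.$$

Each $f_i$ has weight 1 on the items of $A_i$, weight 2 on the pairs in $A_i$, and weight 0 elsewhere. Also $|A_i|=\tau_1$. Setting $z_i(e)=1/q$ for $e\subseteq A_i$, and $z_i(e)=0$ otherwise, gives $\mathrm{OPT}_{\mathrm{LP}}\ge m\tau_1^2/q$.

Take any partition and put $\sigma_i=|S_i\cap A_i|$. By symmetry we may assume $\sigma_1\ge\dots\ge\sigma_m$. Exactly $\tau_j$ items have $j$ as their smallest element, so

$$\sigma_1+\dots+\sigma_j\ \le\ |A_1\cup\dots\cup A_j|\ =\ \tau_1+\dots+\tau_j\qquad(j\in M).$$

Summation by parts gives $\sum_j\sigma_j^2\le\sum_j\sigma_j\tau_j$. The Cauchy–Schwarz inequality then gives $\sum_j\sigma_j^2\le\sum_j\tau_j^2$. Since $\tau_j/\tau_1\le((m-j)/(m-1))^{q-1}$, we obtain

$$\mathrm{OPT}\ \le\ \tau_1^2\sum_{h=0}^{m-1}\Bigl(\frac{h}{m-1}\Bigr)^{2q-2}\ \le\ \tau_1^2\Bigl(1+\frac{m-1}{2q-1}\Bigr).$$

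Hence $\mathrm{OPT}/\mathrm{OPT}_{\mathrm{LP}}\le 1/q+q/(2q-1)$, which tends to $1/2$ as $q\to\infty$. □
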